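\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\reach}{reach}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title[Nested Spheres with Optimal Reach and Volume]{On Manifold Hypothesis: Nested Sphere Embedding with Optimal Reach and Volume}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Take a finite dataset in $\R^d$. It is known to lie on submanifolds of all dimensionalities below $d$, but the manifold hypothesis is informative only when the reach and volume of the submanifold are controlled. Let $\delta_k$ be the smallest diameter of $k+2$ data points and $L$ the length of a shortest tour of the data. For every $K<d$, we show that the dataset lies on nested smooth spheres $M_1\subset\dots\subset M_K$, where $M_k$ has dimensionality $k$, reach at least $c\,\delta_k$, and volume at most $C\delta_k^{k-1}L$. The constants depend only on $K$, and not on $d$ or the sample size. Up to such constants, the reach is optimal in the worst case and, given the reach, the volume is optimal among connected manifolds for every dataset. We also determine the best reach of a curve through an arbitrary dataset up to an absolute factor. Finally, for $n$ random points on an $m$-manifold with $m>k$, we prove that the best reach of a $k$-manifold through them has order $n^{-(k+2)/(m(k+1))}$ and a Weibull limit law. The nested spheres attain this order.
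\end{abstract}

\maketitle

\section{Introduction}

Let a finite set of points in a Euclidean space be given. The question behind this paper is the following. How regular, and how small, can a submanifold through these points be? In the formulation of the manifold hypothesis by Fefferman, Mitter, and Narayanan \cite{FMN}, regularity is measured by the reach and size by the volume. We use the same two measures.

Ghojogh, Karray, and Crowley \cite{GKC} place a dataset in $\R^d$ on a hypersurface with boundary, made of spherical caps and pieces of cylinders. An induction then gives submanifolds of dimensionalities $1,\dots,d-1$. Their caps are arbitrarily small, and neither reach nor volume is bounded.

Other results concern approximate fitting or existence alone. The algorithm of \cite{FMN} tests whether a distribution is near a manifold of prescribed reach and volume, and Choi \cite{Choi} gives statistical certificates for such nearby manifolds. Fefferman, Ivanov, Kurylev, Lassas, and Narayanan \cite[Theorem 2]{FIKLN} construct a manifold of controlled reach near a set, with constants independent of $d$. They require the set to be locally close to full $k$-dimensional discs in Hausdorff distance. O'Neill \cite{ONeill} studies when a compact set is contained in a smooth manifold, which is automatic for finite sets. Kim, Rinaldo, and Wasserman \cite{KRW} use travelling salesman paths to distinguish dimensionalities when the reach is fixed. We know of no earlier sharp bounds on reach and volume for manifolds passing exactly through an arbitrary dataset.

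Our main result, Theorem \ref{thm_main}, gives such bounds in all dimensionalities at once. For $K<d$, every dataset $X$ with at least $K+2$ points lies on smooth unknotted spheres with
\[
X\subset M_1\subset\dots\subset M_K,\qquad \reach(M_k)\ge c_K\,\delta_k(X),\qquad \vol(M_k)\le C_K\,\delta_k(X)^{k-1}L(X).
\]
Here $\delta_k(X)$ is the smallest diameter of $k+2$ data points and $L(X)$ is the length of a shortest tour. The case $K=d-1$ contains the existence statement of \cite{GKC}.

Section \ref{sec_def} collects definitions and known facts. One sphere is constructed in Section \ref{sec_embed}, and Section \ref{sec_example} gives an example. Optimality is proved in Section \ref{sec_char}. In Section \ref{sec_ind}, the spheres are nested by induction. Section \ref{sec_disc} finds the best reach for curves (Theorem \ref{thm_three}) and for random data (Theorem \ref{thm_random}). Section \ref{sec_concl} summarizes and lists what remains open.

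\section{Definitions and Background}\label{sec_def}

Throughout, $1\le k<d$. The letters $c,C$ denote positive absolute constants, which may change between occurrences. Constants such as $c_k$ depend only on their subscript. Norms of matrices and derivatives are operator norms. We write $B(x,r)$ and $\bar B(x,r)$ for open and closed balls, and $E^r$ for the open $r$-neighborhood of a set $E$. We identify $\R^k$ with the span of $e_1,\dots,e_k$ in $\R^d$.

We fix two smooth cutoff functions with values in $[0,1]$. The function $\psi$ on $\R$ is nondecreasing, and equals $0$ on $(-\infty,1/4]$ and $1$ on $[3/4,\infty)$. The function $\chi$ on $\R^d$ is radial, equals $1$ on $B(0,1/10)$, vanishes outside $B(0,1/2)$, and has $\|D\chi\|\le3$ and $\|D^2\chi\|\le C$.

\subsection{Manifold and Reach}

\begin{definition}[Reach \cite{Federer}]
A closed $k$-manifold is a compact smooth embedded $k$-dimensional submanifold without boundary. It need not be connected. Its reach is the supremum of all $\tau$ such that each point at distance less than $\tau$ from it has a unique nearest point on it. The reach of a closed manifold is positive.
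\end{definition}

\begin{lemma}[Known properties of reach]\label{lem_known}
Let $M$ be a closed $k$-manifold and $\tau>0$.
\begin{itemize}
\item[(a)] \cite[Theorem 4.18]{Federer} We have $\reach(M)\ge\tau$ if and only if
\begin{equation}\label{eq_federer}
\dist(y-x,T_xM)\le\frac{|y-x|^2}{2\tau}\qquad\text{for all }x,y\in M.
\end{equation}
\item[(b)] \cite[Lemma 5.3]{NSW} If $\reach(M)\ge\tau$ and $x\in M$, then $\vol(M\cap B(x,\tau/8))\ge c_k\tau^k$.
\item[(c)] \cite{BLW} If $\reach(M)\ge\tau$, then $M$ meets each closed ball of radius less than $\tau$ in a connected or empty set. Moreover, the largest principal angle $\theta$ between $T_xM$ and $T_yM$ satisfies $\sin(\theta/2)\le|x-y|/(2\tau)$.
\end{itemize}
\end{lemma}

Inequality \eqref{eq_federer} is automatic when $|x-y|\ge2\tau$. Hence, a finite union of closed $k$-manifolds of reach at least $\tau$, at mutual distances at least $2\tau$, has reach at least $\tau$.

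\subsection{Regular Maps}

\begin{definition}[Regular map]
Let $A\ge1$ and $r>0$. A smooth map $F$ from an open convex set into a Euclidean space is $(A,r)$-regular if
\[
\|DF\|\le A,\qquad\|D^2F\|\le A/r,\qquad|F(x)-F(y)|\ge A^{-1}\min(|x-y|,r)\quad\text{for all }x,y.
\]
\end{definition}

Such a map is an injective immersion. It stays regular when $A$ is increased or $r$ is decreased. Part (b) below is a variant of \cite[Theorem 4.19]{Federer}.

\begin{lemma}\label{lem_regular}
Let $F$ be $(A,r)$-regular on $U$.
\begin{itemize}
\item[(a)] If $G$ is $(A',r)$-regular with image in $U$, then $F\circ G$ is $(2AA'^2,r)$-regular.
\item[(b)] If $P\subset U$ is a closed manifold of reach at least $r$, then $\reach(F(P))\ge r/(2A^3)$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) follows from the chain rule and the two lower bounds. For (b), let $x,y\in P$. If $|x-y|\le r$, Taylor's formula and \eqref{eq_federer} give
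\[
\dist\big(F(y)-F(x),\,DF(x)T_xP\big)\le\frac Ar|y-x|^2\le\frac{A^3}r|F(y)-F(x)|^2 .
\]
Otherwise $|F(y)-F(x)|\ge r/A$, and \eqref{eq_federer} is automatic for $\tau=r/(2A^3)$.
\end{proof}

\subsection{Scales of a Dataset}

\begin{definition}[Dataset and its scales]
A dataset is a finite set $X\subset\R^d$. We denote by
\begin{itemize}
\item $\delta_k(X)$ the least diameter of a subset with $k+2$ points, or $\infty$ if $|X|\le k+1$;
\item $L(X)$ the least length of a closed path through $X$;
\item $\tau_k(X)$ the supremum of $\reach(M)$ over all closed $k$-manifolds $M\supset X$.
\end{itemize}
\end{definition}

Note that $\delta_1\le\delta_2\le\cdots$. The number $k+2$ appears because any $k+1$ points lie in a $k$-plane, however close they are.

\section{Sphere Embedding}\label{sec_embed}

\subsection{Main Idea}

We look for coordinates in which the dataset lies in $\R^k$, close to a straight segment. First, we split the data into groups of at most $k+1$ points and contract each group. Next, we pass a short curve of controlled reach through the groups. We straighten a tube around this curve and rotate each group into $\R^k$. In the new coordinates, the data lie on the flat face of a smooth convex body, whose boundary gives the sphere.

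The delicate step is the curve, since packing arguments in $\R^d$ give constants that depend on $d$. We avoid them by showing that a shortest tour has at most four edges near any point, in every dimensionality.

\subsection{Grouping and Contracting the Points}

The grouping uses the classical device of merging balls, familiar from Cartan's lemma and from vortex ball constructions.

\begin{lemma}\label{lem_group}
Let $\delta_k(X)>4(k+1)$ and $0<\eps\le1/4$. There are a diffeomorphism $H$ of $\R^d$ and a set $Z\subset H(X)$ such that:
\begin{itemize}
\item[(a)] $H$ and $H^{-1}$ are $((2k/\eps)^C,1)$-regular and move points by at most $2(k+1)$;
\item[(b)] the points of $Z$ are at mutual distances at least $1$;
\item[(c)] the balls $B(z,\eps)$, $z\in Z$, cover $H(X)$, and each contains at most $k+1$ of its points.
\end{itemize}
\end{lemma}
\begin{proof}
We maintain a partition of $X$ into groups. A group of $R$ points comes with a closed ball of radius $R$ that contains the unit balls around these points. We start with singletons. Whenever two balls meet, we unite their groups and enclose both balls in one whose radius is the sum of the two radii. The first group with more than $k+1$ points would have at most $2k+2$ points, and thus diameter at most $4(k+1)$. This is impossible. The process therefore ends with disjoint balls $\bar B(o,R)$, where $1\le R\le k+1$ and the group lies in $\bar B(o,R-1)$.

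Put $\lambda=\eps/(2k+2)$. On each of these balls, define
\[
H(o+x)=o+\big(\lambda+(1-\lambda)\psi(|x|-R+1)\big)x,
\]
and let $H$ be the identity elsewhere. The map $H$ is strictly increasing along rays from $o$ and preserves the ball. The matrix $DH$ is symmetric with eigenvalues in $[\lambda,Ck]$, and $\|D^2H\|\le Ck$. Hence $\|DH^{-1}\|\le1/\lambda$ and $\|D^2H^{-1}\|\le Ck/\lambda^3$, which proves (a). Each group is sent into $B(o,\eps/2)$, and distinct centers are more than $2$ apart. Choosing one point from the image of each group gives $Z$.
\end{proof}

\subsection{Fitting a Curve to the Groups}

The next proof uses three known tools. These are the exchange of two edges of a tour \cite{Croes}, successive perturbation into general position as in Whitney's triangulation method \cite{Whitney57}, and walking around a spanning tree of a planar grid \cite{GR}.

\begin{lemma}\label{lem_curve}
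Let $Z\subset\R^d$ be a dataset of at least two points, at mutual distances at least $1$. There is a unit-speed $(C,1)$-regular curve $\gamma:J\to(\conv Z)^1$, on an open interval of length at most $CL(Z)$, such that each $z\in Z$ equals $\gamma(s_z)$ for some $s_z$ at distance at least $c$ from the ends of $J$.
\end{lemma}
\begin{proof}
Let $\Gamma$ be a shortest closed polygon with vertex set $Z$, and orient it. Put $h=1/100$.

\emph{Step 1: at most four edges of $\Gamma$ meet any ball $\bar B(p,1/6)$.}
The ball $B(p,1/2)$ contains at most one point of $Z$, so at most two edges end in it. Any other edge meeting $\bar B(p,1/6)$ contains an oriented chord $[a,b]$ of the sphere $\partial B(p,1/2)$, of length at least $2\sqrt2/3$. Suppose there are three such edges. Among three points on this sphere, two are at distance at most $\sqrt3/2$. So two of the chords, $[a,b]$ and $[a',b']$, have $|a-a'|\le\sqrt3/2$. Replace them by $[a,a']$ and $[b,b']$, and reverse the part of $\Gamma$ from $b$ to $a'$. The result is a closed path through $Z$. It is shorter than $\Gamma$ because $\sqrt3/2+1<4\sqrt2/3$, a contradiction.

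\emph{Step 2: an embedded polygon.}
We construct a polygonal arc with at most $CL(Z)$ edges, which lies within $2h$ of $\Gamma$ and has a vertex within $h$ of each $z\in Z$. For an absolute $\kappa\in(0,h)$, its edges will have lengths in $[\kappa,3h]$, its angles will be at least $\kappa$, and its nonconsecutive edges will be at least $\kappa$ apart.

Suppose $d\ge3$. Divide the edges of $\Gamma$ into pieces with lengths in $[h/2,h]$, and list the division points $p_0,\dots,p_N$ in order, going once around $\Gamma$. By Step 1, a closed ball of radius $1/6$ contains $p_i$ for at most $300$ indices $i$. Put $\eta=h/(2\cdot300^3)$. For $i=0,1,\dots$, choose $q_i$ in the three-dimensional ball $B(p_i,h)\cap(p_i+\R^3)$, subject to the following condition. It must be at distance at least $\eta$ from the affine hull of any one, two, or three points $q_j$ with $j<i$ and $|p_j-p_i|\le1/6$. Each hull projects into a plane of $p_i+\R^3$, so it excludes a volume of at most $2\pi\eta h^2$. There are at most $300^3$ hulls. Together they exclude at most $\pi h^3<\frac43\pi h^3$, so the choice is possible.

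Take two, three, or four indices whose points $p_i$ are mutually within $1/6$. Add the corresponding $q_i$ in the order of their indices. Each is at height at least $\eta$ over the previous ones. They therefore span a segment, parallelogram, or parallelepiped of measure at least $\eta$, $\eta^2$, or $\eta^3$, respectively. Thus the arc $q_0\dots q_N$ has edge lengths in $[\eta,3h]$, and the sines of its angles are at least $\eta^2$. If two nonconsecutive edges come within $h$, their four points $p_i$ are mutually within $9h<1/6$. The volume of the parallelepiped is at most the product of the two edge lengths and the distance between the edges. This distance is therefore at least $\eta^3$.

Suppose $d=2$. Consider the closed squares of side $h$ centered at the points of $h\mathbb Z^2$. The centers of those meeting $\Gamma$ form a connected subgraph of the grid, with at most $CL(Z)$ vertices. Take a spanning tree and its closed $h/4$-neighborhood in the maximum norm. By induction on the leaves, the boundary of this neighborhood is a simple closed polygon. It consists of at most $CL(Z)$ edges of a grid of mesh $h/2$, and it visits $g+(\pm h/4,\pm h/4)$ for every vertex $g$ of the tree. Deleting one edge gives the required arc.

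\emph{Step 3: smoothing.}
Let $\sigma:[0,\ell]\to\R^d$ parametrize the arc by length. Step 2 gives $|\sigma(s)-\sigma(t)|\ge c\min(|s-t|,1)$. Prolong the two end edges, and convolve $\sigma$ with a standard mollifier supported in $[-b,b]$, where $b<\kappa/4$ is a small absolute constant. On $(0,\ell)$, the result $\gamma_0$ satisfies $|\gamma_0-\sigma|\le b$, $|\gamma_0'|\le1$, and $|\gamma_0''|\le C/b$.

On an interval of length at most $\kappa/2$, the vector $\gamma_0'$ is a convex combination of the directions of two fixed consecutive edges. Its component along their bisector is at least $\sin(\kappa/2)$. For $|s-t|\ge\kappa/2$, the lower bound for $\sigma$ loses at most $2b$, which is at most half of that bound if $b$ is small. Hence $\gamma_0$ is $(C,1)$-regular.

\emph{Step 4: interpolation.}
For each $z\in Z$, choose $t_z\in[\kappa/2,\ell-\kappa/2]$ with $|\gamma_0(t_z)-z|\le3h$. Define
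\[
\Phi(x)=x+\sum_{z\in Z}\chi(x-z)\,\big(z-\gamma_0(t_z)\big).
\]
The balls $B(z,1/2)$ are disjoint. So $|\Phi(x)-x|\le3h$, $\|D\Phi-\mathrm{Id}\|\le9h$, and $\|D^2\Phi\|\le C$. Also $\Phi(\gamma_0(t_z))=z$. By Lemma \ref{lem_regular}(a), $\Phi\circ\gamma_0$ is $(C,1)$-regular. Its speed lies in $[c,C]$ and has a bounded derivative, so its parametrization by length has all the stated properties.
\end{proof}

\subsection{Fitting a Tube to the Curve}

We use a smoothed version of Bishop's parallel frame \cite{Bishop}.

\begin{lemma}\label{lem_tube}
For each $A\ge1$, there are $a\in(0,1/4]$ and $A'$, depending only on $A$, with the following property. Every unit-speed $(A,1)$-regular curve $\gamma:J\to\R^d$ extends to an $(A',1)$-regular map
\[
\Psi:\{(s,y)\in J\times\R^{d-1}:|y|<a\}\to\R^d,\qquad\Psi(s,0)=\gamma(s).
\]
Moreover, $\Psi(B(w,r))\supset B(\Psi(w),r/2)$ whenever $B(w,r)$ lies in the domain.
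\end{lemma}
\begin{proof}
Extend $\gamma'$ continuously to $\R$ by constants, mollify it at scale $1/(20A)$, and normalize. This gives a unit vector field $u$ with $|u-\gamma'|\le1/10$ and $|u'|,|u''|\le C_A$. Solve $O'=(u'u^\top-uu'^\top)O$, starting from an orthogonal matrix with $O(0)e_1=u(0)$. Then $O(s)$ is orthogonal, $O(s)e_1=u(s)$, and $\|O'\|,\|O''\|\le C_A$.

Put $\Psi(s,y)=\gamma(s)+O(s)(0,y)$. Its first two derivatives are bounded by $C_A$, and
\[
\|D\Psi(s,y)-O(t)\|\le\tfrac1{10}+C_A(|y|+|s-t|).
\]
Choose $b\in(0,1]$ such that the right side is at most $1/2$ for $|y|,|s-t|\le b$, and let $a=b/(4A)$. On the convex part $|s-t|\le b$ of the domain, $\Psi$ differs from the isometry $O(t)$ by a $\frac12$-Lipschitz map. This gives the lower bound for pairs of points whose first coordinates differ by at most $b$. By the contraction principle, it also gives the inclusion of balls. All other pairs have images at least $b/A-2a=b/(2A)$ apart.
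\end{proof}

\begin{proposition}[On straightening the dataset]\label{prop_straight}
There is an absolute $C$ such that the following holds with $A_k=(2k)^C$. Let $|X|\ge k+2$ and $0<r\le\delta_k(X)/A_k$. There are a segment $I$ of the first coordinate axis, of length $|I|\le A_kL(X)$, and an $(A_k,r)$-regular map $F:I^{10r}\to\R^d$ such that
\[
X\subset F(I^r\cap\R^k),\qquad F(I^{10r})\subset(\conv X)^{A_kr}.
\]
\end{proposition}
\begin{proof}
Fix an absolute $r_0>0$ such that $10r_0$ is less than both the margin $c$ of Lemma \ref{lem_curve} and the radius $a$ that Lemma \ref{lem_tube} gives for the curves of Lemma \ref{lem_curve}. The statement is invariant under scaling, so we assume $r=r_0$. For large $C$, we have $\delta_k(X)\ge A_kr_0>4(k+1)$. Apply Lemma \ref{lem_group} with $\eps=r_0/2$. The set $Z$ has at least two points, so Lemmas \ref{lem_curve} and \ref{lem_tube} give $\gamma$ and $\Psi$. Put $w_z=(s_z,0)$, and let $I$ be the convex hull of these points. Then $I^{10r_0}$ lies in the domain of $\Psi$.

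The group $H(X)\cap B(z,\eps)$ is the image under $\Psi$ of a set $Y_z\subset B(w_z,r_0)$. This set has at most $k+1$ points, one of which is $w_z$. Hence $Y_z-w_z$ lies in a $k$-dimensional linear subspace. We can write this subspace as $\exp(S_z)\R^k$, with $S_z$ skew-symmetric and $\|S_z\|\le\pi$. The balls $B(w_z,5r_0)$ are disjoint, since $|w_z-w_{z'}|\ge|z-z'|\ge1$. On them, define
\[
Q(w_z+x)=w_z+\exp\big(\chi(x/(10r_0))\,S_z\big)x,
\]
and let $Q$ be the identity elsewhere. In each ball, $Q$ rotates the spheres centered at $w_z$, and its inverse is obtained by replacing $S_z$ by $-S_z$. The first two derivatives of both maps are bounded by $C$. So $Q$ is $(C,1)$-regular and preserves $I^{10r_0}$. By construction, $Q^{-1}(Y_z)\subset I^{r_0}\cap\R^k$.

Take $F=H^{-1}\circ\Psi\circ Q$. The first inclusion holds, and Lemma \ref{lem_regular}(a) gives the regularity. Also $|I|\le CL(H(X))\le(2k)^CL(X)$. The image of $\Psi$ lies in $(\conv Z)^2$, so the second inclusion follows from Lemma \ref{lem_group}(a).
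\end{proof}

\subsection{The Embedded Sphere}

\begin{lemma}[Flattened sphere]\label{lem_flat}
There is an absolute $c_0\in(0,1]$ with the following property. Let $I$ be a segment of the first axis, possibly a point, and let $r>0$. There is a convex body in $I^{5r}\cap\R^{k+1}$ whose boundary $P=P_k(I,r)$ is a smooth $k$-sphere with
\[
I^{2r}\cap\R^k\subset P,\qquad\reach(P)\ge c_0r,\qquad\vol(P)\le C^kr^{k-1}(|I|+r).
\]
\end{lemma}
\begin{proof}
Assume $r=1$ and $I=[0,\ell]$. Fix a smooth convex function $\varphi$ on $\R$ that vanishes on $(-\infty,2]$ and has $\varphi(3)=1$. For $(s,y,t)\in\R\times\R^{k-1}\times\R$, put
\[
\Theta(s,y,t)=\varphi(-s)+\varphi(s-\ell)+\varphi(|y|)+(t-1)^2.
\]
The body is $\{\Theta\le1\}$. On it, we have $-3\le s\le\ell+3$, $|y|\le3$, $0\le t\le2$, and $\|D^2\Theta\|\le C$. Both inclusions follow. Each point of $P$ is within $5$ of a zero of $\Theta$, so convexity gives $|\nabla\Theta|\ge1/5$ on $P$. For $x,x'\in P$, Taylor's formula gives $|\langle\nabla\Theta(x),x'-x\rangle|\le C|x'-x|^2$. This proves \eqref{eq_federer} with an absolute $\tau$. Finally, the surface area of a convex body is at most that of a box containing it.
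\end{proof}

\begin{theorem}[One sphere]\label{thm_one}
There is an absolute $C$ with the following property. If $|X|\ge k+2$ and $0<\tau\le(2k)^{-C}\delta_k(X)$, then $X$ lies on a smoothly embedded $k$-sphere $M$ with
\[
\reach(M)\ge\tau,\qquad\vol(M)\le(2k)^{Ck}\,\tau^{k-1}L(X).
\]
\end{theorem}
\begin{proof}
Apply Proposition \ref{prop_straight} with $r=2A_k^3\tau/c_0$, and let $M=F(P_k(I,r))$. Lemma \ref{lem_regular}(b), at scale $c_0r$, bounds the reach. The map $F$ multiplies $k$-dimensional volumes by at most $A_k^k$, and $r\le\delta_k(X)\le L(X)$. This bounds the volume.
\end{proof}

\section{A Numerical Example}\label{sec_example}

We begin with an obstruction. If $T$ is a $k$-dimensional subspace, then $\sum_{i=1}^{k+1}\dist(e_i,T)^2\ge1$, because the projection onto $T$ has trace $k$. Hence, by \eqref{eq_federer},
\begin{equation}\label{eq_corner}
\{x,\,x+se_1,\dots,x+se_{k+1}\}\subset X\quad\Longrightarrow\quad\tau_k(X)\le\tfrac12s\sqrt{k+1}.
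\end{equation}
Now let $d\ge3$, $N\ge2$, and $\eps=10^{-6}$. Consider the lattice of small triangles
\[
X=\{1,\dots,N\}^d+\{0,\eps e_1,\eps e_2\}.
\]
By \eqref{eq_corner}, every closed curve through $X$ has reach below $7.1\cdot10^{-7}$, and every closed surface through $X$ has reach at most $\sqrt3/2$. Any four data points meet two different triangles, so $\delta_2(X)\ge1-\eps$. Doubling a spanning tree gives $L(X)\le3N^d$. By Theorem \ref{thm_one}, $X$ lies on a $2$-sphere of reach at least $c$ and area at most $CN^d$. The same constants work for all $d$, all $N$, and all smaller $\eps$.

\section{Geometrical Characteristics of the Embedded Sphere}\label{sec_char}

The sphere of Theorem \ref{thm_one} is compact, connected, orientable, and without boundary. It is also unknotted, since it bounds the image under $F$ of a smooth convex body. We now show that its two estimates have the right order.

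\begin{proposition}[On optimality of volume]\label{prop_volume}
Let $0<\tau\le\delta_k(X)$. Every connected closed $k$-manifold $M\supset X$ of reach at least $\tau$ satisfies $\vol(M)\ge c_k\tau^{k-1}L(X)$.
\end{proposition}
\begin{proof}
Let $Z\subset M$ be a maximal set with mutual distances at least $\tau/4$. Lemma \ref{lem_known}(b) gives $\vol(M)\ge c_k\tau^k|Z|$. The balls $B(z,\tau/4)$ cover the connected set $M$, so $Z$ has a spanning tree with edges shorter than $\tau/2$. Each ball contains at most $k+1$ data points. Join every data point to the center of a ball containing it, and traverse all edges twice. This gives $L(X)\le\frac12(k+3)\tau|Z|$.
\end{proof}

\begin{proposition}[On optimality of reach]\label{prop_reach}
Let $K<d$ and $0<s_1\le\dots\le s_K$. There are arbitrarily large datasets with $\delta_k(X)=\sqrt2s_k$ and $\tau_k(X)\le\frac12s_k\sqrt{k+1}$ for all $k\le K$.
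\end{proposition}
\begin{proof}
Take distant translates of the sets $\{0,s_ke_1,\dots,s_ke_{k+1}\}$ for $k\le K$, add any number of distant single points, and use \eqref{eq_corner}.
\end{proof}

Special datasets can have $\tau_k$ much larger than $\delta_k$. For instance, Lemma \ref{lem_flat} shows that $\tau_k(X)=\infty$ if $X$ lies in a $k$-plane. Corollary \ref{cor_random} shows that the two scales are comparable for random data of dimensionality above $k$.

\section{Induction for Nesting Spheres of Lower Dimensionalities}\label{sec_ind}

The idea of passing to coordinates on the fitted manifold and fitting again is the pyramid of \cite{GKC}. Proposition \ref{prop_straight} supplies coordinates of controlled distortion, so every level can keep its own scale.

\begin{theorem}[Nested spheres]\label{thm_main}
For each $K\ge1$, there are $c_K,C_K>0$ with the following property. Let $d>K$, let $X\subset\R^d$ be a dataset of at least $K+2$ points, and let $0<t_1\le\dots\le t_K$ satisfy $t_k\le c_K\delta_k(X)$ for all $k$. Then there are smoothly embedded spheres
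\[
X\subset M_1\subset M_2\subset\dots\subset M_K\subset\R^d,\qquad\dim M_k=k,
\]
such that
\[
\reach(M_k)\ge t_k,\qquad\vol(M_k)\le C_K\,t_k^{k-1}L(X).
\]
Each $M_k$ bounds a smooth $(k+1)$-ball, which lies in $M_{k+1}$ if $k<K$. In particular, one may take $t_k=c_K\delta_k(X)$ for all $k$.
\end{theorem}
\begin{proof}
Put $A=A_K$. Proposition \ref{prop_straight} holds with $A$ in place of $A_k$ for every $k\le K$. Define
\[
\bar A=(2A^2)^K,\qquad r_k=\frac{2\bar A^3A^kt_k}{c_0},\qquad c_K=\frac{c_0}{2\bar A^3A^{2K+1}}.
\]
Then $Ar_k\le r_{k+1}$ for $k<K$, and $Ar_k\le A^{-K}\delta_k(X)$ for $k\le K$.

\emph{Step 1: descending.}
Let $X_{K+1}=X$. For $k=K,\dots,1$, apply Proposition \ref{prop_straight} to $X_{k+1}$ at scale $r_k$. The ambient space is $\R^d$ for $k=K$ and $\R^{k+1}$ otherwise. We obtain a segment $I_k$, a map $F_k$ on $U_k=I_k^{10r_k}$, and the next dataset
\[
X_k=F_k^{-1}(X_{k+1})\subset I_k^{r_k}\cap\R^k .
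\]
Each application is allowed. Indeed, the earlier maps are injective and $A$-Lipschitz, so $\delta_k(X_{k+1})\ge A^{-K}\delta_k(X)\ge Ar_k$.

\emph{Step 2: nesting and reach.}
Write $P_k=P_k(I_k,r_k)\subset U_k$. For $k<K$, the second inclusion of Proposition \ref{prop_straight} and $Ar_k\le r_{k+1}$ give
\[
F_k(U_k)\subset I_{k+1}^{2r_{k+1}}\cap\R^{k+1}\subset P_{k+1}.
\]
Hence $G_k=F_K\circ\dots\circ F_k$ is defined on $U_k$. It is $(\bar A,r_k)$-regular by Lemma \ref{lem_regular}(a). Let $M_k=G_k(P_k)$. This sphere contains $G_k(X_k)=X$. It bounds the image of the convex body enclosed by $P_k$, and for $k<K$ this image lies in $G_{k+1}(P_{k+1})=M_{k+1}$. By Lemma \ref{lem_regular}(b), $\reach(M_k)\ge c_0r_k/(2\bar A^3)\ge t_k$.

\emph{Step 3: volume.}
Let $n=|X|$. Any $k+1$ consecutive edges of a shortest tour of $X_{k+1}$ have total length at least $\delta_k(X_{k+1})\ge r_k$. Summing over the $n$ starting points gives $nr_k\le(k+1)L(X_{k+1})$. Walking along $I_k$ and back, with a detour to each point of $X_k$, we get
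\[
L(X_k)\le2|I_k|+2nr_k\le2(A+k+1)L(X_{k+1}).
\]
Therefore $|I_k|+r_k\le C_KL(X)$ for every $k$. Lemma \ref{lem_flat} and $\vol(M_k)\le\bar A^k\vol(P_k)$ finish the proof.
\end{proof}

By Proposition \ref{prop_volume}, no connected closed $k$-manifold through $X$ of reach at least $t_k$ is smaller than $M_k$ by more than a factor depending on $K$. This holds for every dataset and at all levels together.

\section{Discussions on Nearly Linear Data and Random Data}\label{sec_disc}

\subsection{Discussion on Nearly Linear Data}

The scale $\delta_1$ does not reward close triples that are almost collinear. For curves, we can account for this completely. Let $\rho(X)$ be the least radius of a circle through three data points, where collinear triples have radius $\infty$. The upper bound below is the principle of Gonzalez and Maddocks \cite{GM}. The lower bound is a geometric counterpart of Whitney's extension theorem for divided differences \cite{Whitney34}. Recall that $\tau_1$ allows several components.

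\begin{theorem}[Best reach of a curve]\label{thm_three}
Every dataset with at least three points satisfies $c\,\rho(X)\le\tau_1(X)\le\rho(X)$, with $c$ absolute.
\end{theorem}
\begin{proof}
Let $M$ be a closed $1$-manifold of reach $\tau$, and let $R<\tau$. By Lemma \ref{lem_known}(c), $M\cap\bar B(o,R)$ is connected. A unit-speed parametrization $\gamma$ of it has $|\gamma''|\le1/\tau$ by \eqref{eq_federer}, so $(|\gamma-o|^2)''\ge2-2R/\tau>0$. Hence this set is not a loop, and it has at most two points at distance $R$ from $o$. This proves the upper bound.

If $\rho(X)=\infty$, then $X$ is collinear and $\tau_1(X)=\infty$. Otherwise, we scale $X$ so that $\rho(X)=1/\eps$, where $\eps$ is a small absolute constant. It suffices to prove $\tau_1(X)\ge c$.

\emph{Step 1: a polygon.}
By the law of sines, an angle of a data triangle opposite a side of length $l$ has sine at most $\eps l/2$. Thus, for any $p$, all chords of $X\cap B(p,10)$ make an angle $O(\eps)$ with one line. Order these points along that line, and join consecutive ones. We obtain a polygonal graph $\Lambda_p$ of slope $O(\eps)$. In this order, $z$ is between $x$ and $y$ exactly when $\max(|x-z|,|z-y|)<|x-y|$.

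Join $x,y\in X$ by an edge if $|x-y|\le1$ and no $z\in X$ satisfies the last inequality. Let $\Pi$ be the union of $X$ and these edges. The edges contained in $B(p,9)$ are exactly the segments of $\Lambda_p$ in that ball of length at most $1$. So the components of $\Pi$ are points, simple arcs, and simple closed polygons. If $p,q\in\Pi$ and $|p-q|<1/2$, the part of $\Lambda_p$ between them has length at most $2|p-q|<1$, and hence lies in $\Pi$. Consequently,
\begin{equation}\label{eq_chord}
|p-q|\ge\tfrac12\min(d_\Pi(p,q),1)\qquad\text{for all }p,q\in\Pi,
\end{equation}
where $d_\Pi$ is the distance along $\Pi$, taken to be infinite between components.

\emph{Step 2: smoothing.}
Let $\sigma$ parametrize a component by length. Denote its vertices by $x_i=\sigma(s_i)$, its edge lengths by $h_i=s_{i+1}-s_i$, and its edge directions by $u_i$. The law of sines gives $|u_i-u_{i-1}|\le\eps(h_{i-1}+h_i)$. Put
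\[
v_i=\frac{h_iu_{i-1}+h_{i-1}u_i}{h_{i-1}+h_i},
\]
and at an endpoint let $v_i$ be the direction of the only edge. Then $|v_i-u_i|$ and $|v_{i+1}-u_i|$ are at most $\eps h_i$. On $[s_i,s_{i+1}]$, with $\psi_i=\psi((s-s_i)/h_i)$, define
\[
\gamma(s)=(1-\psi_i)\big(x_i+(s-s_i)v_i\big)+\psi_i\big(x_{i+1}+(s-s_{i+1})v_{i+1}\big).
\]
This curve passes through the vertices and is affine near them, so it is smooth. We have
\[
\gamma-\sigma=(1-\psi_i)(s-s_i)(v_i-u_i)+\psi_i(s-s_{i+1})(v_{i+1}-u_i),
\]
so $|\gamma-\sigma|$, $|\gamma'-\sigma'|$, and $|\gamma''|$ are all $O(\eps)$.

Prolong each arc affinely by parameter length $1/100$ at both ends. Treat an isolated point as an arc of length zero, with any unit direction. For parameters at distance $l\le1$, the images are at least $l/2$ apart, because $|\gamma'|=1+O(\eps)$ and $|\gamma''|=O(\eps)$. All other pairs, including pairs on different components, are at least $2/5$ apart by \eqref{eq_chord}.

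\emph{Step 3: closing the arcs.}
By Taylor's formula and \eqref{eq_federer}, the closed components have reach at least $c$. Each prolonged arc is $(C,1)$-regular when parametrized by length. Let $\Psi$ be its tube from Lemma \ref{lem_tube}, and let $I$ be the parameter interval of the arc before prolongation. For a small absolute $r$, the set $\Psi(P_1(I,r))$ is a closed curve within $1/10$ of the arc. It contains the data points of the arc and has reach at least $c$ by Lemma \ref{lem_regular}(b). All the resulting closed curves are at least $1/5$ apart, so their union has reach at least $c$.
\end{proof}

For functions, the least norm of a smooth interpolant is always comparable to its maximum over subsets of bounded size \cite{Fefferman05}. Theorem \ref{thm_three} is a principle of this kind, but it does not extend to all $k$. The obstruction is the need for a continuous field of tangent planes, which O'Neill \cite{ONeill} identified for compact sets.

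\begin{proposition}[On subsets of bounded size]\label{prop_nofinite}
Let $3\le k<d$, or let $(k,d)=(2,3)$. There are datasets $X_j\subset\R^d$ with $\tau_k(X_j)\to0$ such that, for every $N$,
\[
\inf\{\tau_k(Y):j\ge1,\ Y\subset X_j,\ |Y|\le N\}>0.
\]
\end{proposition}
\begin{proof}
For $(k,d)=(2,3)$, let $E$ be a compact smooth M\"obius strip. For $k\ge3$, let $V_\theta$ be the span of $\cos(\theta/2)e_3+\sin(\theta/2)e_4$ and $e_5,\dots,e_{k+1}$. Let $E$ be the union of the closed unit disc of $\R^2$ and
\[
W=\{x+y:x\in\R^2,\ \tfrac12\le|x|\le2,\ y\in V_{\arg x},\ |y|\le1\}.
\]
In both cases, take increasing finite sets $X_j$ whose union is dense in $E$.

Near each of its points $p$, the set $E$ lies in a smooth $k$-manifold. Flattening that manifold by a local diffeomorphism and using Lemma \ref{lem_flat}, we find arbitrarily small closed $k$-manifolds that contain a neighborhood of $p$ in $E$. Given a tuple in $E^N$, choose disjoint such manifolds at its distinct entries. Their union has positive reach and contains all nearby tuples. Compactness of $E^N$ proves the lower bound.

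Suppose that $\tau_k(X_j)\not\to0$. This sequence is nonincreasing, so there are $M_j\supset X_j$ of reach at least some $\tau>0$. By Lemma \ref{lem_known}(c) and a diagonal argument, their tangent planes converge along a subsequence to a Lipschitz field on $\bigcup_jX_j$. This field extends to $E$ and satisfies \eqref{eq_federer} there. It therefore agrees with the tangent planes in the interior of $W$, or of the strip. For $k\ge3$, it equals the nonorientable bundle $\R^2\oplus V_\theta$ over the unit circle. Yet it extends over the disc, a contradiction.

For $(k,d)=(2,3)$, each $M_j$ bounds a region, with outer unit normal $\nu$. An inner tangent open ball of radius $\tau$ is disjoint from any outer one. So $|x-y\pm\tau(\nu_x+\nu_y)|\ge2\tau$ for both signs. Adding the squares gives $|\nu_x-\nu_y|\le|x-y|/\tau$. In the limit, we obtain a continuous unit normal on the M\"obius strip, again a contradiction.
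\end{proof}

\subsection{Discussion on Random Data}

It is suggested in \cite{GKC} that unstructured data force a fitted manifold to be strongly curved. We give the exact asymptotic law for the reach. Let $\mathcal N\subset\R^d$ be a smooth embedded $m$-manifold without boundary, where $k<m\le d$ and $\mathcal N=\R^d$ is allowed. Let $f$ be a probability density on $\mathcal N$ that is bounded, compactly supported, and continuous almost everywhere. Let $X_n$ consist of $n$ independent samples from $f$. Put
\[
r_n=n^{-\frac{k+2}{m(k+1)}},\qquad\beta=\frac1{(k+2)!}\int_{\mathcal N}f^{k+2}.
\]
For a family $\mathcal E$ of $(k+2)$-point subsets of $\R^d$, let $\mu(\mathcal E)$ be the Lebesgue measure of the tuples $(u_1,\dots,u_{k+1})\in(\R^m)^{k+1}$ with $\{0,u_1,\dots,u_{k+1}\}\in\mathcal E$. Put $v=\mu(\{Y:\tau_k(Y)\le1\})$.

We first need a manifold that stays close to the data.

\begin{lemma}\label{lem_local}
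If $0<s\le\delta_k(X)$, then $X$ lies on a closed $k$-manifold contained in $X^s$ with reach at least $c_ks$.
\end{lemma}
\begin{proof}
Scale so that $s=5(k+1)$, and apply Lemma \ref{lem_group} with $\eps=1/100$. Each contracted group lies in a $k$-plane through its point $z$. So it lies on a congruent copy of $P_k(\{0\},\eps)$ inside $B(z,5\eps)$. The union of these copies has reach at least $c$. Its image under $H^{-1}$ has reach at least $c_k$ and lies within $4(k+1)+5\eps<s$ of $X$.
\end{proof}

\begin{theorem}[Best reach for random data]\label{thm_random}
We have $0<v<\infty$ and, for every $t>0$,
\[
\lim_{n\to\infty}\mathbb P\big(\tau_k(X_n)>t\,r_n\big)=\exp\big(-\beta v\,t^{m(k+1)}\big).
\]
\end{theorem}
\begin{proof}
A small displacement of finitely many points is induced by a diffeomorphism that is $C^2$-close to the identity. So $\tau_k$ is lower semicontinuous by \eqref{eq_federer}, and hence measurable.

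\emph{Step 1: sets $Y$ of $k+2$ points.}
The function $\tau_k$ is invariant under isometries and homogeneous of degree one. Lemma \ref{lem_local} gives $\tau_k(Y)\ge c_k\diam Y$. If $Y$ is affinely dependent, then $\tau_k(Y)=\infty$. If $Y$ is independent, then $\tau_k(Y)<\infty$, by \eqref{eq_federer} and compactness of the Grassmannian.

Every set near an independent $Y$ is the image of $Y$ under an affine map near the identity. By \eqref{eq_federer}, an affine map with bi-Lipschitz constant $a$ changes the reach by a factor of at most $a^3$. Thus $\tau_k$ is continuous on independent sets. These facts give $0<v<\infty$. The dependent sets are $\mu$-null since $m\ge k+1$. The family $\{\tau_k=t\}$ is $\mu$-null by homogeneity.

\emph{Step 2: counting.}
A ball of radius $s$ has probability at most $C_fs^m$, where $C_f$ depends on $f$ and $\mathcal N$. So the expected number of $j$-point subsets of $X_n$ with diameter at most $sr_n$ is at most
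\begin{equation}\label{eq_count}
n^j(C_fs^mr_n^m)^{j-1}=(C_fs^m)^{j-1}\,n^{-\frac{j-k-2}{k+1}}.
\end{equation}
For fixed $s$ and $j\ge k+3$, this tends to zero.

Let $\mathcal E$ be a Borel family of $(k+2)$-point sets, of bounded diameters and invariant under isometries. Let $N_n(\mathcal E)$ count the subsets $Y\subset X_n$ with $Y/r_n\in\mathcal E$. Then
\begin{equation}\label{eq_mean}
\beta\mu(\operatorname{int}\mathcal E)\le\liminf_n\mathbb EN_n(\mathcal E)\le\limsup_n\mathbb EN_n(\mathcal E)\le\beta\mu(\operatorname{cl}\mathcal E).
\end{equation}
To see this, condition on one point $x$ of $Y$, which we may assume is a continuity point of $f$. Write $\mathcal N$ near $x$ as a graph over $T_x\mathcal N$. The other points take the form $x+r_nu_i+o(r_n)$, with $u_i$ in a bounded part of $T_x\mathcal N$. The joint density of the $u_i$ is $r_n^{m(k+1)}(f(x)^{k+1}+o(1))$, and $\binom n{k+2}r_n^{m(k+1)}\to1/(k+2)!$. Fatou's lemma and its reverse form, first in $u$ and then in $x$, give \eqref{eq_mean}. The bound on the probability of balls provides the domination in $x$.

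\emph{Step 3: Poisson approximation.}
Let $W_n=N_n(\{\tau_k\le t\})$. Step 1 and \eqref{eq_mean} give $\mathbb EW_n\to\beta vt^{m(k+1)}$. Write $W_n=\sum_\alpha\xi_\alpha$, with one indicator for each set $\alpha$ of $k+2$ sample indices. Each $\xi_\alpha$ is independent of the family of indicators whose index sets are disjoint from $\alpha$. The Chen--Stein bound \cite[Theorem 1]{AGG} then states that
\[
\big|\mathbb P(W_n=0)-e^{-\mathbb EW_n}\big|\le\sum_{\alpha\cap\alpha'\ne\varnothing}\mathbb E\xi_\alpha\,\mathbb E\xi_{\alpha'}+\sum_{\alpha\cap\alpha'\ne\varnothing,\ \alpha\ne\alpha'}\mathbb E(\xi_\alpha\xi_{\alpha'}).
\]
The first sum is $O(1/n)$. If $\xi_\alpha\xi_{\alpha'}=1$ in the second sum, then $\alpha\cup\alpha'$ indexes between $k+3$ and $2k+3$ points of diameter at most $2tr_n/c_k$. So this sum tends to zero by \eqref{eq_count}. Hence $\mathbb P(W_n=0)$ has the limit in the theorem.

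\emph{Step 4: there is no other obstruction.}
Clearly, $\tau_k(X_n)>tr_n$ implies $W_n=0$. We prove the converse outside an event of vanishing probability. Fix $b$ with $c_kb>t$, where $c_k$ is the constant of Lemma \ref{lem_local}. For $S>0$, let $\mathcal U_S$ consist of the independent $(k+2)$-point sets that lie on a closed $k$-manifold of reach greater than $t$ and diameter less than $S$. This family is open, by the affine maps of Step 1. The families
\[
\mathcal F_S=\{Y:\diam Y\le b,\ \tau_k(Y)\ge t\}\setminus\mathcal U_S
\]
are closed, have finite measure, and decrease with $S$. Their intersection contains only dependent sets and sets with $\tau_k=t$. Thus $\mu(\mathcal F_S)\to0$ as $S\to\infty$.

By \eqref{eq_count} and \eqref{eq_mean}, the following holds outside an event of probability at most $\beta\mu(\mathcal F_S)+o(1)$. We have $N_n(\mathcal F_S)=0$, and no $k+3$ data points have diameter at most $(2S+2b+3t)r_n$. Assume this, and assume $W_n=0$.

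Call a set of $k+2$ data points tight if its diameter is at most $br_n$. Each tight set is more than $(2S+b+3t)r_n$ away from all other data points. In particular, the tight sets are disjoint. Each lies on a closed $k$-manifold of reach greater than $tr_n$ and diameter less than $Sr_n$. The set $X'$ of remaining points has $\delta_k(X')\ge br_n$. By Lemma \ref{lem_local}, it lies on a closed $k$-manifold of reach greater than $tr_n$, within $br_n$ of $X'$. These finitely many manifolds are at least $3tr_n$ apart. Their union contains $X_n$ and has reach greater than $tr_n$. Letting $n\to\infty$ and then $S\to\infty$ completes the proof.
\end{proof}

\begin{corollary}[On typical optimality]\label{cor_random}
Fix $K<m$, and let $M_1\subset\dots\subset M_K$ be the spheres of Theorem \ref{thm_main} for $X_n$, with $t_k=c_K\delta_k(X_n)$. Then all ratios $\tau_k(X_n)/\reach(M_k)$ are bounded in probability.
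\end{corollary}
\begin{proof}
For each $k$, Theorem \ref{thm_random} bounds $\tau_k(X_n)/r_n$ in probability. By \eqref{eq_count} with $j=k+2$, we have $\mathbb P(\delta_k(X_n)\le sr_n)\le(C_fs^m)^{k+1}$, which tends to zero with $s$.
\end{proof}

\begin{remark}
For curves in the plane, the constant is explicit. By the upper bound in Theorem \ref{thm_three}, the value of $\tau_1$ on a triangle is its circumradius. Describe a triangle by its circumcenter, its circumradius $R$, and three angles. The Jacobian is $2R^3\Delta$, where $\Delta$ is the area of the corresponding triangle in the unit circle. The mean of $\Delta$ has the classical value $3/(2\pi)$. So $v=\frac12(2\pi)^3\cdot\frac3{2\pi}=6\pi^2$. For uniform points in the unit square, we obtain
\[
\mathbb P\big(n^{3/4}\tau_1(X_n)>t\big)\to e^{-\pi^2t^4}.
\]
A limit law for the smallest circumradius in a Poisson--Delaunay tessellation is due to Chenavier \cite{Chenavier}, and Steps 2 and 3 follow the usual method for such extremes. The new part is that $k+2$ points decide the reach of a manifold through the entire sample.
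\end{remark}

\section{Conclusion}\label{sec_concl}

We placed an arbitrary dataset on nested smooth spheres, with bounds on reach and volume whose constants do not depend on the ambient dimensionality or the sample size. Given the reach, the volume has the best possible order among connected manifolds for every dataset. The reach has the best possible order in the worst case and for random data. We also found the order of the best reach of a curve through any dataset, and the limit law of the best reach for random data.

Three questions remain. We do not know whether the factor $(2k)^{-C}$ in Theorem \ref{thm_one} can be made absolute. Theorem \ref{thm_three} and Proposition \ref{prop_nofinite} leave open whether subsets of bounded size determine the order of $\tau_2$ when $d\ge4$. For connected manifolds through random data, we obtained the order of the best reach but not its limit law.

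\end{document}
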